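\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}

\title{\bf Nuclear Norm Estimation of Panel Regression Models
after a Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A panel regression with interactive fixed effects keeps its form when the data
are multiplied from the left and right by known matrices, but the nuclear norm
estimators of Moon and Weidner do not keep their value. We ask what can be gained
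by choosing those matrices well. Suppose there are $K$ regressors and at most $R$
factors, and that every nontrivial combination of the regressors has rank above
$2KR$. Then a simple iteration, which uses only the regressors, finds a basis in
which the nuclear norm separates them from every possible factor structure. For
$K=1$ this rank condition is necessary for identification. For general $K$ we show
that no change of basis can improve on the order $KR$. In the new basis,
consistency requires no restricted strong convexity assumption. A change of basis
also removes the slow $\sqrt{\min(N,T)}$ rate: for standard designs one convex
minimization has error of order $(NT)^{-1/2}$, for any panel shape and any factor
strength. We give a finite sample error bound for general designs, and a lower
bound of the same form for all estimators.

\medskip\noindent
{\sc Keywords: Interactive Fixed Effects, Nuclear Norm, Convex Optimization,
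Operator Scaling, Weak Factors}
\end{abstract}

\section{Introduction}

We study the linear panel regression with interactive fixed effects,
\begin{align}
 Y=\beta_0\cdot X+\Gamma_0+E,\qquad
 \beta\cdot X:=\sum_{j=1}^K\beta_jX_j,\qquad \Gamma_0=\lambda_0f_0'. \label{model}
\end{align}
The outcome $Y$, the regressors $X_j$ and the error $E$ are $N\times T$ matrices.
The unobserved $\Gamma_0$ is non-random and has rank at most $R$, where $R\ge1$.
We write $s_1(C)\ge s_2(C)\ge\dots$ for the singular values of $C$, continued by
zeros, and $\|C\|_1$, $\|C\|_2$, $\|C\|_\infty$ for its nuclear, Frobenius and
spectral norms. Also, $\langle C,D\rangle=\Tr(C'D)$, $\P_C$ is the projector on
the column span of $C$, and $\M_C=I-\P_C$. Let
\[
 d:=\min_{\alpha\ne0}\rank(\alpha\cdot X).
\]
If $E=0$, then $\beta_0$ is identified for every $\Gamma_0$ if and only if $d>2R$,
because the differences of two factor structures are exactly the matrices of rank
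at most $2R$.

The least squares (LS) estimator of \citet{Bai} solves a non-convex problem.
\citet{MW} propose two convex alternatives. They minimize $\|Y-\beta\cdot X\|_1$ or
$q_\psi(Y-\beta\cdot X)$, where\footnote{Our $\psi$ is $\sqrt{NT}$ times theirs.}
\[
 q_\psi(C):=\min_\Lambda\Big\{\tfrac12\|C-\Lambda\|_2^2+\psi\|\Lambda\|_1\Big\}.
\]
Convexity appears to have two costs. One is an assumption that ties the regressors
to the unobserved factors. This is either
\begin{align}
 \|\M_{\lambda_0}(\alpha\cdot X)\M_{f_0}\|_1>\|\P_{\lambda_0}(\alpha\cdot X)\P_{f_0}\|_1
 \qquad\text{for all }\alpha\ne0, \label{MWcond}
\end{align}
or a related condition such as restricted strong convexity. The other cost is the
rate $\sqrt{\min(N,T)}$. Moon and Weidner recover $\sqrt{NT}$ by further steps,
which need strong factors, their number, and $N$ and $T$ of the same order.

For any matrices $A$ and $B$, the data $AYB$ and $AX_jB$ satisfy \eqref{model}
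with the same $\beta_0$ and at most $R$ factors. The model therefore gives no
reason to prefer one member of the families
\begin{align*}
 \widehat\beta_*(A,B)\in\argmin_\beta\|A(Y-\beta\cdot X)B\|_1,\qquad
 \widehat\beta_\psi(A,B)\in\argmin_\beta q_\psi\big(A(Y-\beta\cdot X)B\big)
\end{align*}
to another. Yet the members differ, and \eqref{MWcond} can fail in levels and hold
in first differences. Is there always a basis in which the nuclear norm works, and
can it be found without knowing the factors?

Our first contribution answers this question. If $d>2KR$, then an explicit
iteration delivers an invertible $A$, depending only on the regressors, such that
the transformed regressors satisfy \eqref{MWcond} for \emph{all} loadings and
factors. Conversely, there are designs with $d$ of order $KR$ for which every pair
$(A,B)$ fails, for every convex function of the singular values. Thus the nuclear
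norm costs nothing in terms of identification when there is one regressor, and it
costs a factor of order $K$ in general.

Our second contribution is a consistency theorem whose design condition involves
observed variables only. For $K=1$ it is the non-collinearity condition that
\citet{MW15} use for the LS estimator with a known number of factors.

Our third contribution concerns the rate. Under sub-Gaussian errors with scale
$\sigma$, the minimizer $\widetilde\beta$ of a sum of $K$ weighted objective
functions satisfies, at any fixed confidence level,
\[
 \max_{k\ge3KR}\sqrt k\;s_k\big((\widetilde\beta-\beta_0)\cdot X\big)\le C_K\,\sigma R,
\]
where $C_K$ does not depend on $N$, $T$, $R$, the regressors or $\Gamma_0$. No
estimator can resolve a difference $\alpha$ with
$\max_{k>R}\sqrt k\,s_k(\alpha\cdot X)\le\sigma R/4$.

Several papers have improved on \citet{MW} in other ways. \citet{BG} remove
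estimated low-rank components from the regressors, and \citet{ZZ} give primitive
conditions for restricted strong convexity. Without strong factors, \citet{Zhu}
obtains the rate $\sqrt{NT}$ for i.i.d.\ normal errors and a regressor that
consists of factors plus i.i.d.\ normal noise. \citet{AWZ} debias a preliminary
estimator. They allow more general errors than our Section~\ref{sec:rate}, and
obtain the rate $\min(N,T)$ for high-rank regressors. \citet{Higgins} projects the
data on the column span of the regressors before applying LS, a device that we
borrow in Proposition~\ref{prop:high}. To our knowledge, the rank threshold for
the best basis has not been studied, and the bound above is new.

Our construction draws on ideas from other fields. Capping the singular values of
a single design matrix is the trim transform of \citet{CBM}, and it also appears
in the weights of \citet{AWZ}. With several regressors, one transformation has to
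flatten all their linear combinations at once. Our iteration does so in the manner
of the scatter iteration of \citet{KT} and of operator scaling \citep{Gurvits}.
Its analysis is a matrix version of the leverage reweighting of \citet{Cohen}. In
cross sections, \citet{EM} relate the breakdown of least absolute deviations to
leverage, and \citet{MBY} show that the breakdown point of generalized
M-estimators falls with the number of regressors. Weighted nuclear norms are used
in matrix completion to correct for uneven sampling \citep{NW}.

Section~\ref{sec:balance} constructs the basis and shows its limits.
Section~\ref{sec:cons} treats consistency, Section~\ref{sec:rate} treats rates, and
Section~\ref{sec:conc} concludes. The appendix contains the proofs.

\section{Motivation and Construction of the Change of Basis}\label{sec:balance}

\subsection{Balanced Regressors}

We say that $(A,B)$ \emph{separates} the regressors from $R$ factors if, for $E=0$
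and every $\Gamma_0$ of rank at most $R$, the unique value of
$\widehat\beta_*(A,B)$ is $\beta_0$. Separation fails as soon as the $R$ leading
singular values of some $A(\alpha\cdot X)B$, $\alpha\neq0$, make up half of its
nuclear norm. This is the null space condition of low-rank recovery
\citep{RXH,OMFH}.

\begin{example}
Let $K=R=1$, $E=0$, $X=\sqrt{NT}(3u_1v_1'+u_2v_2'+u_3v_3')$ and
$\Gamma_0=\sqrt{NT}u_1v_1'$, with orthonormal $u_r$ and orthonormal $v_r$. LS
recovers $\beta_0$, since $d=3$. With $\delta=\beta-\beta_0$, the nuclear norm of
the residual is proportional to $|1-3\delta|+2|\delta|$, which is minimized at
$\delta=1/3$. For $A=I-\frac23u_1u_1'$ it becomes $|1/3-\delta|+2|\delta|$, which
is minimized at $\delta=0$.
\end{example}

\begin{example}\label{ex:stag}
Let $X$ be a treatment indicator for $T$ cohorts of equal size, with cohort $c$
treated from period $c$ onwards. For $k\le T$,
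\[
 s_k(X)=\frac{\sqrt{N/T}}{2\sin\{(2k-1)\pi/(4T+2)\}}\asymp\frac{\sqrt{NT}}k .
\]
The sum of the first $R$ values is proportional to $\log R+O(1)$, so separation in
levels requires $R=O(\sqrt T)$. After differencing over time, keeping the first
period, all $T$ singular values are equal, and separation holds for every $R<T/2$.
\end{example}

In both examples the remedy is to flatten the spectrum. We call matrices
$Z_1,\dots,Z_K$ \emph{$m$-balanced} if
\begin{align}
 \|\alpha\cdot Z\|_2^2\ge m\,\|\alpha\cdot Z\|_\infty^2
 \qquad\text{for all }\alpha\in\R^K. \label{bal}
\end{align}

\begin{lemma}\label{lem:sep}
Let $Z_1,\dots,Z_K$ be $m$-balanced with $m>2R$, and let $\theta=1-2R/m$. Let
$\Gamma=\lambda f'$, where $\lambda$ and $f$ have full column rank, at most $R$.
Then, for all $\alpha$,
\begin{itemize}
\item[(i)] $\|\Gamma+\alpha\cdot Z\|_1-\|\Gamma\|_1\ge\theta\|\alpha\cdot Z\|_1$;
\item[(ii)] $\|\M_\lambda(\alpha\cdot Z)\M_f\|_1-\|\P_\lambda(\alpha\cdot Z)\P_f\|_1
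 \ge\theta\|\alpha\cdot Z\|_1$;
\item[(iii)] $\|\Theta-\alpha\cdot Z\|_2^2\ge(1-32R/m)\|\Theta\|_2^2$ whenever
 $\|\M_\lambda\Theta\M_f\|_1\le3\|\Theta-\M_\lambda\Theta\M_f\|_1$.
\end{itemize}
\end{lemma}

For linearly independent $Z_j$, part (ii) gives \eqref{MWcond}. For $m>32R$, part
(iii) is the restricted strong convexity assumption of \citet{MW}. Both follow
from a property that does not mention the factors.

\subsection{The Balancing Iteration}

For symmetric $W\in\R^{N\times N}$ and $\Sigma\in\R^{K\times K}$ define
\[
 G(W):=\big[\Tr(X_j'WX_l)\big]_{j,l=1}^K,\qquad
 S(\Sigma):=\sum_{j,l=1}^K\Sigma_{jl}X_jX_l' .
\]
Given numbers $0<m<\bar m$, we proceed as follows.
\begin{itemize}\setlength{\itemindent}{0.25in}
\item[\bf Step 1:] Set $W_0=I_N$ and $G_0=G(W_0)$.
\item[\bf Step 2:] For $s=1,2,\dots$, set
 $W_s=\big[I_N+\bar m\,S(G_{s-1}^{-1})\big]^{-1}$ and $G_s=G(W_s)$.
\item[\bf Step 3:] Stop as soon as $\bar m\,G_s\succeq m\,G_{s-1}$, and return
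 $A=W_s^{1/2}$.
\end{itemize}
For real $\ell\ge0$ let $\mathcal T_\ell(C):=\sum_r\min\{1,(r-\ell)_+\}\,s_r(C)^2$.
For integer $\ell$ this is the variation left in $C$ after removing $\ell$
principal components.

\begin{theorem}\label{th:balance}
Let $0<m<\bar m<d/K$ and
$b:=\min_{\alpha\ne0}\mathcal T_{K\bar m}(\alpha\cdot X)/\|\alpha\cdot X\|_2^2$,
which is positive. The iteration is well defined and stops at some
$s\le1+K\log(1/b)/\log(\bar m/m)$. Its output has the following properties.
\begin{itemize}
\item[(i)] $A$ is invertible, $\|A\|_\infty\le1$ and $\Tr(I-A^2)\le K\bar m$.
\item[(ii)] $AX_1,\dots,AX_K$ are $m$-balanced.
\item[(iii)] $\|A(\alpha\cdot X)\|_2^2\ge\mathcal T_{K\bar m}(\alpha\cdot X)$ for
 all $\alpha$.
\end{itemize}
\end{theorem}

By (iii), no combination of regressors loses more variation than is contained in
its own leading $K\bar m$ principal components. Choosing $2R<m<\bar m<d/K$ and
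applying Lemma~\ref{lem:sep} gives the following.

\begin{corollary}\label{cor:sep}
If $d>2KR$, then there is an invertible $A$, computed from the regressors alone,
such that $(A,I_T)$ separates them from $R$ factors. The transformed model
satisfies \eqref{MWcond} for every $\Gamma_0$ of rank at most $R$.
\end{corollary}

There is no need to compute $d$. The proof shows that the stopping rule itself
certifies \eqref{bal}. Once the iteration has stopped, separation is guaranteed for
every number of factors below $m/2$.\footnote{A purely algebraic version of the
separation statement, with singular weights and $d\ge K(2R+1)$, can also be deduced
from the theorem of \citet{BS} on locally linearly dependent operators. That route
gives no bound like (iii).}

\subsection{Limits of a Change of Basis}

For $K=1$ the corollary covers every identified design. For $K>1$ it asks for $K$
times the rank that LS needs. This is not a defect of the iteration.

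\begin{theorem}\label{th:limit}
Say that $(A,B)$ \emph{fails} if there are $\Gamma_0$ of rank at most $R$ and
$\beta\ne\beta_0$ such that, for $E=0$,
\[
 \rho\big(A(Y-\beta\cdot X)B\big)\le\rho\big(A(Y-\beta_0\cdot X)B\big)
\]
for every convex function $\rho$ that depends only on singular values. For all
$K,R\ge1$:
\begin{itemize}
\item[(i)] There are regressors with $d=K(2R-1)$ for which $(A,I_T)$ fails for
 every $A$.
\item[(ii)] There are regressors with $d\ge K(2R-1)/8-\sqrt K$ for which every
 pair $(A,B)$ fails.
\end{itemize}
\end{theorem}

The weights here may be singular or rectangular, and both $\|\cdot\|_1$ and
$q_\psi$ are covered. For weights on the left only, the largest $d$ at which
separation can be impossible lies between $2KR-K$ and $2KR$. The constant in
Corollary~\ref{cor:sep} is thus sharp as $R$ grows. For weights on both sides, that
largest $d$ lies between $\max\{2R,\,K(2R-1)/8-\sqrt K\}$ and $2KR$, so it is of
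exact order $KR$.

\section{Consistency without Restricted Strong Convexity}\label{sec:cons}

We now allow for errors. All our results on penalized estimators rest on one
deterministic inequality.

\begin{lemma}\label{lem:growth}
Let $Z_j=AX_jB$ be $m$-balanced, with $2R\le(1-\theta)m$ for some $\theta\in(0,1)$.
Let $\psi=\tau\sqrt m>0$, and suppose that
\begin{align}
 \|AEB\|_\infty\le\frac{\theta\psi}4,\qquad
 |\langle\alpha\cdot Z,AEB\rangle|\le\frac{\theta R\tau}2\|\alpha\cdot Z\|_2
 \quad\text{for all }\alpha. \label{noise}
\end{align}
Then $Q(\beta):=q_\psi(A(Y-\beta\cdot X)B)$ satisfies, for all $\beta$,
\[
 Q(\beta)-Q(\beta_0)\ge R\tau\big(\theta\,\|(\beta-\beta_0)\cdot Z\|_2-52R\tau\big).
\]
In particular,
$\|(\widehat\beta_\psi(A,B)-\beta_0)\cdot Z\|_2\le52R\psi/(\theta\sqrt m)$.
\end{lemma}

The lemma applies all the way down to the threshold $m>2R$. Its error bound also
falls as $m$ grows, which is the source of the faster rates in the next section.

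\begin{assumption}[\bf Non-collinearity]\label{ass:NC}
There is a constant $b>0$ such that
$\sum_{r>2KR}s_r(\alpha\cdot X)^2\ge b\,NT\|\alpha\|^2$ for all $\alpha\in\R^K$.
\end{assumption}

\begin{theorem}\label{th:cons}
Let $K$ and $R$ be fixed and $N,T\to\infty$. Let Assumption~\ref{ass:NC} hold with
probability approaching one, and suppose that
\begin{itemize}
\item[(i)] $\|E\|_\infty=O_P(\sqrt{\max(N,T)})$;
\item[(ii)] $\|X_j\|_2=O_P(\sqrt{NT})$ and $\langle X_j,E\rangle=O_P(\sqrt{NT})$
 for all $j$;
\item[(iii)] $\psi/\sqrt{\max(N,T)}\to\infty$.
\end{itemize}
Let $A$ be the output of the iteration with $m=2R+1/(4K)$ and $\bar m=2R+1/(2K)$.
Then $\widehat\beta_\psi(A,I_T)-\beta_0=O_P(\psi/\sqrt{NT})$.
\end{theorem}

This is the conclusion for $\beta$ in Theorem~2 of \citet{MW}, with restricted
strong convexity replaced by Assumption~\ref{ass:NC}. Predetermined regressors are
allowed. The two conditions are not nested. Theirs can hold for a regressor of rank
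one, whose coefficient is identified only through a restriction on $\Gamma_0$. Ours
places no restriction on $\Gamma_0$ beyond its rank. Low-rank controls whose
coefficients are of no interest can be counted as factors.

\section{Rates of Convergence after Balancing}\label{sec:rate}

From here on the regressors are strictly exogenous, and we condition on them. The
letter $C$ in a bound denotes a numerical constant.

\begin{assumption}[\bf Sub-Gaussian errors]\label{ass:SG}
$\E\exp\langle H,E\rangle\le\exp(\sigma^2\|H\|_2^2/2)$ for all
$H\in\R^{N\times T}$.
\end{assumption}

This holds for independent, mean zero, uniformly sub-Gaussian entries, and for any
linear filter of them with bounded operator norm. It allows heteroskedasticity and
weak dependence in both panel dimensions.

\subsection{Results for High-Rank Regressors}

For high-rank regressors it suffices to run the same iteration with a large $m$.

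\begin{proposition}\label{prop:high}
Let Assumption~\ref{ass:SG} hold, $N\ge T$ and $t\ge1$. Suppose that
$\mathcal T_k(\alpha\cdot X)\ge b\,NT\|\alpha\|^2$ for all $\alpha$, with $b>0$ and
an integer $k\ge8KR$. Let $A$ be the output of the iteration with $\bar m=k/K$ and
$m=\bar m/2$. Let $\P$ project on the column span of $[AX_1,\dots,AX_K]$, and let
$\psi=72\sigma\sqrt{KTt}$. Then, with probability at least $1-2e^{-t}$,
\[
 \big\|\widehat\beta_\psi(\P A,I_T)-\beta_0\big\|\le C\,\sigma KR\sqrt{\frac t{b\,Nk}} .
\]
\end{proposition}

If the regressors have non-degenerate idiosyncratic components, then $k$ can be
taken proportional to $T$, and the error is of order $(NT)^{-1/2}$. No second step
is involved, and $R$ enters neither the weights nor the penalty. The case $N<T$
follows by transposition.

\subsection{Results for General Regressors}

In Example~\ref{ex:stag} the information sits in a few directions, and the other
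directions mainly add noise. We then want balancing weights of small rank.

\begin{lemma}\label{lem:low}
For any regressors and any $m>0$ there are matrices $A$ and $B$ of spectral norm at
most one, with $\rank A\le K(m+K)$ and $\rank B\le K^2(m+K)$, such that the $AX_jB$
are $m$-balanced and
\[
 \|A(\alpha\cdot X)B\|_2^2\ge m\,(1-Km/k)\,s_k(\alpha\cdot X)^2
 \qquad\text{for all $\alpha$ and all }k>Km .
\]
\end{lemma}

The proof obtains the weights from stationary points of a smooth function of a
$K\times K$ matrix. Any stationary point will do, so local minima cause no
difficulty. A first consequence concerns the estimator without a penalty parameter,
and needs only second moments.

\begin{proposition}\label{prop:star}
Let $K$ and $R$ be fixed. Suppose that, for constants $\sigma$ and $b>0$,
$\E\langle H,E\rangle^2\le\sigma^2\|H\|_2^2$ for all $H$ and
$s_{2KR+1}(\alpha\cdot X)^2\ge b\,NT\|\alpha\|^2$ for all $\alpha$. With the weights
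of Lemma~\ref{lem:low} for $m=2R+1/(2K)$, we have
$\sqrt{NT}\,(\widehat\beta_*(A,B)-\beta_0)=O_P(1)$.
\end{proposition}

Different combinations of regressors may call for different values of $m$. A
staggered treatment needs a small one and a high-rank control needs a large one. We
therefore add up $K$ objective functions. Fix an integer $k_0\le d$, a number
$\theta\in(0,1/2]$ and a penalty level $\tau>0$.
\begin{itemize}\setlength{\itemindent}{0.25in}
\item[\bf Step 1:] For $k_0\le k\le\min(N,T)$, let $(A_k,B_k)$ be the weights of
 Lemma~\ref{lem:low} for $m_k=(1-\theta)k/K$. Set
 $x_k(\alpha)=\|A_k(\alpha\cdot X)B_k\|_2$ and $\psi_k=\tau\sqrt{m_k}$.
\item[\bf Step 2:] Choose $k_1,\dots,k_K$, not necessarily distinct, such that
 \begin{align}
  \max_kx_k(\alpha)\le\sum_{j=1}^Kx_{k_j}(\alpha)\qquad\text{for all }\alpha.
  \label{select}
 \end{align}
 The appendix shows that this is always possible.
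\item[\bf Step 3:] Let $\widetilde\beta$ minimize the convex function
 $\sum_{j=1}^Kq_{\psi_{k_j}}\big(A_{k_j}(Y-\beta\cdot X)B_{k_j}\big)$.
\end{itemize}
Only the last step uses the outcome.

\begin{theorem}\label{th:rate}
Let Assumption~\ref{ass:SG} hold, $2KR\le(1-\theta)^2k_0$, $t\ge1$ and
$\tau\ge40K^{3/2}\sigma\sqrt t/\theta$. Then, with probability at least
$1-2Ke^{-t}$,
\[
 \max_{k\ge k_0}\sqrt k\;s_k\big((\widetilde\beta-\beta_0)\cdot X\big)
 \le74\,(K/\theta)^{3/2}R\,\tau .
\]
\end{theorem}

Take $\tau$ at its lower limit. The choice $k_0=3KR$, $\theta=1/6$ gives the bound
in the introduction. For fixed $K$, $R$ and $t$ we may instead take $k_0=2KR+1$ and
$\theta=1/(4KR+2)$. Since
$\sum_{k\ge k_0}s_k^2\le\log\min(N,T)\cdot\max_{k\ge k_0}ks_k^2$,
Assumption~\ref{ass:NC} alone then yields an error of order
\[
 \sigma\sqrt{\frac{\log\min(N,T)}{b\,NT}} .
\]
The logarithm disappears if every unit vector $\alpha$ has some $k>2KR$ with
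$k\,s_k(\alpha\cdot X)^2$ of order $NT$.

\begin{example}
Let $N\ge T\to\infty$, let $X_1$ be the treatment of Example~\ref{ex:stag}, and let
$X_2=\Pi+V$, where $\Pi$ has bounded rank and $V$ has i.i.d.\ standard normal
entries. With probability approaching one, $s_1(V)$ and $s_{\lceil2T/3\rceil}(V)$
are of order $\sqrt N$. By Weyl's inequality, the last condition holds with
$k=2KR+1$ if $|\alpha_1|\ge1/2$, and with $k=\lfloor T/4\rfloor$ otherwise. Both
coefficients are estimated with error of order $(NT)^{-1/2}$.
\end{example}

\subsection{A Lower Bound}

Both the quantity $\sqrt k\,s_k$ and the factor $R$ in Theorem~\ref{th:rate} are
features of the problem.

\begin{theorem}\label{th:lower}
Suppose that $\max_{k>R}\sqrt k\,s_k(\alpha\cdot X)\le\sigma R/4$. For every
estimator $\widehat\beta$ and every seminorm $|\cdot|$ on $\R^K$ there are
$\beta_0\in\{0,\alpha\}$, a matrix $\Gamma_0$ of rank at most $R$, and errors
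satisfying Assumption~\ref{ass:SG}, such that
$|\widehat\beta-\beta_0|\ge|\alpha|/2$ with probability at least $1/2$.
\end{theorem}

Apart from factors that depend on $K$ and the confidence level, the two bounds
differ only in where the range of $k$ starts. They match whenever the maxima over
$k>R$ and over $k\ge3KR$ are comparable. For instance, if $K=1$,
$6R\le\min(N,T)$ and $s_k(X)\asymp\sqrt{\max(N,T)}$ for $R<k\le\min(N,T)/2$, then
the minimax error is of order $\sigma R/\sqrt{NT}$. In Example~\ref{ex:stag} with
$3R\le T$ it is of order $\sigma R^{3/2}/\sqrt{NT}$. The convex estimator attains
both. The errors used in the proof are dependent, so these statements refer to the
class in Assumption~\ref{ass:SG}, and not to the smaller class of i.i.d.\ errors.

\section{Conclusions}\label{sec:conc}

The extra assumptions and the slow rate of nuclear norm panel estimators come
largely from the basis in which the data happen to be recorded. When every
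combination of the regressors has rank above $2KR$, weights computed from the
regressors remove the assumptions, and give the parametric rate up to at most a
logarithm. No change of basis works in general below a rank of that order.

Some questions remain open. We have not found the exact constant in the rank
threshold for two-sided weights, and Theorem~\ref{th:limit} does not cover sums of
weighted objective functions. We bound the number of iterations for the weights of
Theorem~\ref{th:balance}, but not for those of Lemma~\ref{lem:low}. The penalty
levels in Section~\ref{sec:rate} require an upper bound on $\sigma$, and we derive
no limiting distribution.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\subsection{Proofs for Section~\ref{sec:balance}}

The inequality of \citet{Mirsky} states that
$\|\Gamma+\Lambda\|_1\ge\sum_r|s_r(\Gamma)-s_r(\Lambda)|$. For $\rank\Gamma\le R$
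it implies
\begin{align}
 \|\Gamma+\Lambda\|_1\ge\|\Gamma\|_1+\|\Lambda\|_1-2R\|\Lambda\|_\infty. \label{mirsky}
\end{align}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sep}]
Write $Z$ for $\alpha\cdot Z$. From $\|Z\|_2^2\le\|Z\|_1\|Z\|_\infty$ and
\eqref{bal} we get $\|Z\|_1\ge m\|Z\|_\infty$. Part (i) follows from
\eqref{mirsky}.

For (ii), choose orthonormal bases $U$ and $V$ of the spans of $\lambda$ and $f$
such that $U'ZV$ is diagonal and nonnegative. The one-sided derivative of the
nuclear norm at $-UV'$ in direction $Z$ is $-\Tr(U'ZV)+\|\M_UZ\M_V\|_1$
\citep{Watson}. This is the left side of (ii), and by (i) it is at least
$\theta\|Z\|_1$.

For (iii), the matrix $\Theta-\M_\lambda\Theta\M_f$ has rank at most $2R$ and
Frobenius norm at most $\|\Theta\|_2$. Hence
$\|\Theta\|_1\le4\sqrt{2R}\|\Theta\|_2$, and
$|\langle Z,\Theta\rangle|\le\|Z\|_\infty\|\Theta\|_1
\le\sqrt{32R/m}\,\|Z\|_2\|\Theta\|_2$. Now expand $\|\Theta-Z\|_2^2$ and minimize
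over $\|Z\|_2$.
\end{proof}

The maps $G$ and $S$ are linear and preserve positive semidefiniteness. They
satisfy $\Tr[WS(\Sigma)]=\Tr[\Sigma G(W)]$ and, for $W\succeq0$,
$\alpha'G(W)\alpha=\|W^{1/2}(\alpha\cdot X)\|_2^2$. For $\Sigma\succ0$ we have
$\alpha\alpha'\preceq(\alpha'\Sigma^{-1}\alpha)\Sigma$, and therefore
\begin{align}
 (\alpha\cdot X)(\alpha\cdot X)'=S(\alpha\alpha')
 \preceq(\alpha'\Sigma^{-1}\alpha)\,S(\Sigma). \label{dom}
\end{align}

\begin{proof}[\bf Proof of Theorem~\ref{th:balance}]
Since $d>K\bar m$, the function $\mathcal T_{K\bar m}(\alpha\cdot X)$ is positive
and continuous on the unit sphere. So $b>0$ and $G_0\succ0$. We show by induction
on $s\ge1$ that
\begin{align}
 0\prec W_s\preceq W_{s-1},\qquad \Tr(I-W_s)\le K\bar m,\qquad
 \alpha'G_s\alpha\ge\mathcal T_{K\bar m}(\alpha\cdot X). \label{ind}
\end{align}
The last statement makes $G_s$ invertible, so that the next step is defined.

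Clearly $W_1\preceq I$. For $s\ge2$, the relation $W_{s-1}\preceq W_{s-2}$ gives
$G_{s-1}^{-1}\succeq G_{s-2}^{-1}$, and hence $W_s\preceq W_{s-1}$. In either case
$G_s\preceq G_{s-1}$, so
\[
 \Tr(I-W_s)=\bar m\Tr\big[W_sS(G_{s-1}^{-1})\big]
 =\bar m\Tr\big(G_{s-1}^{-1}G_s\big)\le K\bar m .
\]
Let $u_r$ be the left singular vectors of $\alpha\cdot X$. The numbers
$c_r=u_r'(I-W_s)u_r$ lie in $[0,1]$ and sum to at most $K\bar m$. Therefore
$\alpha'G_s\alpha=\sum_r(1-c_r)s_r(\alpha\cdot X)^2
\ge\mathcal T_{K\bar m}(\alpha\cdot X)$, which completes the induction.

The eigenvalues of $G_{s-1}^{-1}G_s$ lie in $(0,1]$. If the iteration does not stop
at $s$, then one of them is below $m/\bar m$, so $\det G_s<(m/\bar m)\det G_{s-1}$.
By \eqref{ind}, $\det G_s\ge b^K\det G_0$ for all $s$. This bounds the number of
steps, and \eqref{ind} gives (i) and (iii).

Finally, $AS(\bar mG_{s-1}^{-1})A=I-W_s\preceq I$. By \eqref{dom} and the stopping
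rule,
\[
 \|A(\alpha\cdot X)\|_\infty^2\le\frac{\alpha'G_{s-1}\alpha}{\bar m}
 \le\frac{\alpha'G_s\alpha}m=\frac{\|A(\alpha\cdot X)\|_2^2}m. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:limit}]
\# \underline{A criterion for failure:}
Suppose that, for some $j$, the matrix $Z=AX_jB$ has rank at most $n$ and
\begin{align}
 n\,s_{2R}(Z)\le s_1(Z). \label{fail}
\end{align}
Then
\[
 \sum_{r>R}s_r(Z)\le\sum_{r=R+1}^{2R-1}s_r(Z)+n\,s_{2R}(Z)\le\sum_{r\le R}s_r(Z).
\]
Let $Z_R$ consist of the first $R$ terms of the singular value decomposition of
$Z$. Put $\Gamma_0=A^\dagger Z_RB^\dagger$, with Moore--Penrose inverses, so that
$A\Gamma_0B=Z_R$. The weighted residual is $Z_R$ at $\beta_0$, and $Z_R-Z$ at
$\beta_0+e_j$, where $e_j$ is the $j$th unit vector. By the last display, the
singular value vector of $Z_R-Z$ is weakly majorized by that of $Z_R$. It is
therefore a convex combination of signed permutations of the latter. Hence
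$\rho(Z_R-Z)\le\rho(Z_R)$ for every $\rho$ in the theorem, and $(A,B)$ fails.

\medskip\noindent
\# \underline{Part (i):}
Let $N=n=K(2R-1)$ and $T=Kn$. Split the $n$ coordinates into $K$ groups of size
$2R-1$, and let $D_j$ project on group $j$. Put
$X_j=e_j'\otimes(D_j+\epsilon I_n)$ with $\epsilon=1/\{K(n+1)\}$. Every nontrivial
combination contains an invertible $n\times n$ block, so $d=n$. Given $A$, some $j$
has $\|AD_j\|_\infty\ge\|A\|_\infty/K$. For this $j$,
$s_1(AX_j)\ge(1/K-\epsilon)\|A\|_\infty=n\epsilon\|A\|_\infty$, while
$s_{2R}(AX_j)\le\epsilon\|A\|_\infty$. Thus \eqref{fail} holds.

\medskip\noindent
\# \underline{Part (ii):}
Let $\ell=\lfloor(2R+1)/3\rfloor$ and $N=T=n=\ell+\lceil3K\ell/8\rceil-1$. Then
\[
 3\ell-1\le2R,\qquad n\ge K(2R-1)/8,\qquad 2\ell(n-\ell)<\tfrac34K\ell^2 .
\]
Dimensions below are those of semialgebraic sets. We use that a projection does not
increase dimension, and that the dimension of a set is at most that of its base
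plus that of its largest fiber.

We first find matrices $L_1,\dots,L_K$ of rank at most $\ell$ with
\begin{align}
 c:=\min_{U,V}\max_j\|U'L_jV\|_\infty>0, \label{nokill}
\end{align}
where $U$ and $V$ range over $n\times\ell$ matrices with orthonormal columns. Write
$L_j=F_jH_j'$ with $F_j,H_j\in\R^{n\times\ell}$. Among pairs $(C,D)$ of
$\ell\times\ell$ matrices, those with $CD=0$ and $\rank C=r$ have codimension
$(\ell-r)^2+r\ell\ge\frac34\ell^2$. For fixed $U$ and $V$, the map
$(F_j,H_j)\mapsto(U'F_j,H_j'V)$ is linear and onto. So the tuples
$(F_j,H_j)_{j\le K}$ with $U'L_jV=0$ for all $j$ have codimension at least
$\frac34K\ell^2$. This set depends only on the spans of $U$ and $V$, which form a
family of dimension $2\ell(n-\ell)$. The union over that family thus has positive
codimension. Any tuple outside the union satisfies \eqref{nokill}, by compactness.

Next we perturb the $L_j$ to make $d$ large. Let $h=\lceil\sqrt K\,\rceil$. The
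$n\times n$ matrices of rank at most $n-h$ form a set that is empty or has
codimension $h^2$. Directions $\alpha$ form a family of dimension $K-1<h^2$. So the
tuples $(X_1,\dots,X_K)$ with $d\le n-h$ have positive codimension, and their
complement is dense. We can therefore choose $X_j=L_j+\Delta_j$ with
$\|\Delta_j\|_\infty\le\epsilon:=c/(n+1)$ and $d\ge n-h+1>n-\sqrt K$.

Now let $A$ and $B$ be arbitrary, and put $w=s_\ell(A)s_\ell(B)$. Write
$A=A_1+A_2$ with $\rank A_1\le\ell-1$ and $\|A_2\|_\infty=s_\ell(A)$, and split $B$
in the same way. In
\[
 AX_jB=AL_jB+A_1\Delta_jB+A_2\Delta_jB_1+A_2\Delta_jB_2
\]
the first three terms have total rank at most $3\ell-2<2R$. Hence
$s_{2R}(AX_jB)\le\epsilon w$ for every $j$. If $w=0$, this gives \eqref{fail}.
Otherwise let $U$ hold the $\ell$ leading right singular vectors of $A$, and $V$
the $\ell$ leading left singular vectors of $B$. By \eqref{nokill}, some $j$ has
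$s_1(AX_jB)\ge w\|U'X_jV\|_\infty\ge w(c-\epsilon)=n\epsilon w$. Again
\eqref{fail} holds.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cons}}

The minimizer $\Lambda(C)$ in the definition of $q_\psi(C)$ replaces each singular
value $s$ of $C$ by $(s-\psi)_+$ \citep[Lemma S.1]{MW}. In particular,
$\|C-\Lambda(C)\|_\infty\le\psi$. As a Moreau envelope, $q_\psi$ is convex and
differentiable, with gradient $C-\Lambda(C)$. If $\|H\|_\infty\le\psi$, then
$\psi\|\Lambda\|_1\ge\langle H,\Lambda\rangle$. Adding
$\frac12\|C-\Lambda\|_2^2\ge\langle H,C-\Lambda\rangle-\frac12\|H\|_2^2$ gives
\begin{align}
 q_\psi(C)\ge\langle H,C\rangle-\tfrac12\|H\|_2^2 . \label{dual}
\end{align}

\begin{proof}[\bf Proof of Lemma~\ref{lem:growth}]
Write $\Gamma=A\Gamma_0B$, $\widetilde E=AEB$, $\eta=\|\widetilde E\|_\infty$,
$Z=(\beta-\beta_0)\cdot Z$ and $x=\|Z\|_2$. Then
$Q(\beta)=q_\psi(\Gamma+\widetilde E-Z)$. We may assume $x>0$.

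\medskip\noindent
\# \underline{The case $m\le8R$:}
Let $z=x/\sqrt m\ge\|Z\|_\infty$ and $D=\widetilde E-Z$. The matrix
$\Delta=\Lambda(\Gamma+D)-\Gamma$ satisfies
$\|\Delta\|_\infty\le\|D\|_\infty+\psi\le\eta+z+\psi$. By \eqref{mirsky},
\[
 Q(\beta)=\tfrac12\|D-\Delta\|_2^2+\psi\|\Gamma+\Delta\|_1
 \ge q_\psi(D)+\psi\|\Gamma\|_1-2R\psi(\eta+z+\psi).
\]
Using \eqref{dual} with $H=\widetilde E-(\psi-\eta)Z/z$ gives
\[
 q_\psi(D)\ge\tfrac12\|\widetilde E\|_2^2-\langle\widetilde E,Z\rangle
 +m(\psi-\eta)z-\tfrac12m(\psi-\eta)^2 .
\]
Also $Q(\beta_0)\le\frac12\|\widetilde E\|_2^2+\psi\|\Gamma\|_1$. By \eqref{noise}
and $R\le m/2$ we have $|\langle\widetilde E,Z\rangle|\le\theta m\psi z/4$ and
$\eta\le\theta\psi/4$. Together with $2R\le(1-\theta)m$, these bounds yield
\[
 Q(\beta)-Q(\beta_0)\ge m\psi z\Big[1-\frac\theta4-\frac\theta4-(1-\theta)\Big]
 -\frac{m\psi^2}2-\frac{5R\psi^2}2
 =\frac{\theta m\tau x}2-\frac{(m+5R)m\tau^2}2 .
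\]
For $2R\le m\le8R$ the right side is at least $\theta R\tau x-52R^2\tau^2$.

\medskip\noindent
\# \underline{The case $m>8R$:}
Let $\bar Z=Z/x$ and $g(y)=q_\psi(\Gamma+\widetilde E-y\bar Z)$. For
$0\le y\le6R\tau$ we have $\|\widetilde E-y\bar Z\|_\infty\le\psi/4+6R\psi/m\le\psi$.
By Weyl's inequality, $\Lambda_y:=\Lambda(\Gamma+\widetilde E-y\bar Z)$ then has
rank at most $R$. Moreover $\|\Gamma-\Lambda_y\|_\infty\le2\psi$, so
$\|\Gamma-\Lambda_y\|_1\le4R\psi$. Therefore
\[
 g'(y)=y-\langle\bar Z,\widetilde E\rangle-\langle\bar Z,\Gamma-\Lambda_y\rangle
 \ge y-\frac{R\tau}2-\frac{4R\psi}{\sqrt m}\ge y-5R\tau .
\]
Since $g'$ is nondecreasing, $g'(y)\ge R\tau-(6R\tau-y)_+$ for all $y\ge0$.
Integration gives $g(x)-g(0)\ge R\tau x-18R^2\tau^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:cons}]
On the event in Assumption~\ref{ass:NC} we have $d\ge2KR+1>K\bar m=2KR+1/2$.
Theorem~\ref{th:balance} then gives $\|A(\alpha\cdot X)\|_2^2\ge bNT\|\alpha\|^2/2$.
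By part (i) of that theorem, $\|AE\|_\infty\le\|E\|_\infty$ and
\[
 |\langle A(\alpha\cdot X),AE\rangle|
 \le|\langle\alpha\cdot X,E\rangle|+K\bar m\,\|\alpha\cdot X\|_\infty\|E\|_\infty .
\]
The right side is $O_P(\sqrt{\max(N,T)})\,\|A(\alpha\cdot X)\|_2$, uniformly in
$\alpha$. By condition (iii), \eqref{noise} holds with $\theta=1-2R/m$, with
probability approaching one. Lemma~\ref{lem:growth} gives the result.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rate}}

Let $A$ and $B$ be non-random, with spectral norm at most one and ranks $p$ and
$p'$. Let $\xi$ be the maximum of $\langle Z,AEB\rangle$ over $Z$ in the span of
the $AX_jB$ with $\|Z\|_2\le1$. Under Assumption~\ref{ass:SG}, with probability at
least $1-2e^{-t}$,
\begin{align}
 \|AEB\|_\infty\le5\sigma\sqrt{p+p'+t},\qquad \xi\le5\sigma\sqrt{K+t}. \label{nets}
\end{align}
Indeed, a unit sphere in dimension $p$ has a $1/4$-net with at most $9^p$ points.
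So the two quantities are at most twice the maximum of $9^{p+p'}$, respectively
$9^K$, variables $\langle H,E\rangle$ with $\|H\|_2\le1$. Each of these exceeds $y$
with probability at most $e^{-y^2/(2\sigma^2)}$, and a union bound gives
\eqref{nets}.

\begin{proof}[\bf Proof of Proposition~\ref{prop:high}]
The assumption implies $K\bar m=k<d\le T$. We have $\P AX_j=AX_j$,
$\rank(\P A)\le KT$ and $m\ge4R$. Take $\theta=1/2$ and
$\tau=\psi/\sqrt m=72\sigma K\sqrt{2Tt/k}$. On the event \eqref{nets},
$\|\P AE\|_\infty\le9\sigma\sqrt{KTt}=\psi/8$ and
$\xi\le5\sigma\sqrt{2Kt}\le R\tau/4$. So \eqref{noise} holds.
Lemma~\ref{lem:growth} and Theorem~\ref{th:balance}(iii) bound the error by
$104R\tau/\sqrt{bNT}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:low}]
Let $h(y)=\log y+1/y-1$ for $y>1$, and $h(y)=0$ otherwise. This function is
nonnegative and continuously differentiable. For $\epsilon>0$,
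\[
 \Sigma\mapsto\Tr h(S(\Sigma))-m\log\det\Sigma+\epsilon\Tr\Sigma
\]
attains its minimum over $\Sigma\succ0$, because it diverges when an eigenvalue of
$\Sigma$ tends to zero or infinity. At any stationary point, with $S=S(\Sigma)$,
\begin{align}
 G(h'(S))+\epsilon I_K=m\,\Sigma^{-1}. \label{foc}
\end{align}
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $S$, with orthonormal
eigenvectors $u_i$. For $c_i\in[0,1]$ define
$W(c)=\sum_{i:\mu_i>1}(c_i/\mu_i)u_iu_i'$. Then $W(c)\preceq I$ and
$W(c)^{1/2}SW(c)^{1/2}\preceq I$. Consider the polytope of all such $c$ with
$G(W(c))=G(h'(S))$. It contains the point $c_i=1-1/\mu_i$, where $W(c)=h'(S)$. By
\eqref{foc}, each of its points satisfies
\[
 \sum_ic_i=\Tr[SW(c)]=\Tr[\Sigma G(W(c))]\le Km .
\]
Applied to $c_i=1-1/\mu_i$, this gives $(1-Km/k)\mu_k\le1$ for all $k>Km$.

The polytope is cut from a cube by at most $K^2$ linear equations. A vertex
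therefore has at most $K^2$ coordinates in $(0,1)$, and by the last display it has
at most $Km$ coordinates equal to one. Let $W=W(c)$ at a vertex. Then
$\rank W\le K(m+K)$, and \eqref{dom} and \eqref{foc} give
\[
 \max\Big\{\|W^{1/2}(\alpha\cdot X)\|_\infty^2,\;
 \Big(1-\frac{Km}k\Big)s_k(\alpha\cdot X)^2\Big\}
 \le\alpha'\Sigma^{-1}\alpha
 =\frac{\|W^{1/2}(\alpha\cdot X)\|_2^2+\epsilon\|\alpha\|^2}m .
\]
Let $\epsilon\to0$ along a sequence on which $W$ converges. The limit obeys the
same rank bound, and the outer inequality holds with $\epsilon=0$. Take $A$ to be
its square root, and $B$ to be the projector on the span of the rows of
$AX_1,\dots,AX_K$. Then $AX_jB=AX_j$ and $\rank B\le K\rank A$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:star}]
Let $\delta=\widehat\beta_*(A,B)-\beta_0$ and $Z=A(\delta\cdot X)B$. Optimality,
the triangle inequality and Lemma~\ref{lem:sep}(i) give
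$(1-2R/m)\|Z\|_1\le2\|AEB\|_1$. The ranks $p$ and $p'$ of $A$ and $B$ are bounded,
and $\E\|AEB\|_2^2\le pp'\sigma^2$. So $\|Z\|_2\le\|Z\|_1=O_P(1)$.
Lemma~\ref{lem:low} with $k=2KR+1$ gives $\|Z\|_2^2\ge mbNT\|\delta\|^2/(2k)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:rate}]
\# \underline{Existence of the selection \eqref{select}:}
We use Auerbach's maximal volume argument. The set
$\mathcal G_k=\{g\in\R^K:|g'\alpha|\le x_k(\alpha)\text{ for all }\alpha\}$ is
compact, and $x_k(\alpha)=\max_{g\in\mathcal G_k}g'\alpha$. Since $k_0\le d$, the
seminorm $x_{k_0}$ is a norm, so $\mathcal G=\bigcup_k\mathcal G_k$ spans $\R^K$.
Choose $g_1,\dots,g_K\in\mathcal G$ with maximal absolute determinant, and $k_j$
with $g_j\in\mathcal G_{k_j}$. By Cramer's rule, each $g\in\mathcal G$ is a
combination of the $g_j$ with coefficients in $[-1,1]$. Hence
$g'\alpha\le\sum_j|g_j'\alpha|\le\sum_jx_{k_j}(\alpha)$.

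\medskip\noindent
\# \underline{The error bound:}
For every $k\ge k_0$ we have $2R\le(1-\theta)m_k$, and in particular $m_k>2$. So
$\rank A_k+\rank B_k\le2K^2(m_k+K)\le3K^3m_k$. With probability at least
$1-2Ke^{-t}$, \eqref{nets} holds for all selected pairs. For these pairs,
\[
 \|A_kEB_k\|_\infty\le10\sigma K^{3/2}\sqrt{m_kt}\le\theta\psi_k/4,\qquad
 \xi\le5\sigma\sqrt{2Kt}\le\theta R\tau/2 .
\]
Lemma~\ref{lem:growth} thus applies to each of the $K$ terms of the objective
function, with the same $\tau$. Let $\delta=\widetilde\beta-\beta_0$. Summing the
$K$ inequalities and using optimality gives
$\sum_jx_{k_j}(\delta)\le52KR\tau/\theta$. By \eqref{select}, the same bound holds
for every $x_k(\delta)$. Lemma~\ref{lem:low} gives
$x_k(\delta)^2\ge\theta m_k\,s_k(\delta\cdot X)^2
\ge\theta k\,s_k(\delta\cdot X)^2/(2K)$, and $52\sqrt2<74$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:lower}]
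\# \underline{A bound for random rotations:}
Let $\Xi$ be an $R\times R$ matrix of i.i.d.\ standard normal variables. In its
polar decomposition $\Xi=O(\Xi'\Xi)^{1/2}$, the matrix $O$ is uniform on the
orthogonal group and independent of the second factor. Hence $\E[\Xi\mid O]=\nu O$
with $\nu=\E\|\Xi\|_1/R$. We have $\E\|\Xi\|_2^2=R^2$ and
$\E\Tr[(\Xi'\Xi)^2]=R^2(2R+1)\le3R^3$, so H\"older's inequality gives
$\nu^2\ge R/3$. By Jensen's inequality, for every $R\times R$ matrix $D$,
\begin{align}
 \E\exp\langle D,O\rangle\le\E\exp\big(\langle D,\Xi\rangle/\nu\big)
 \le\exp\big\{3\|D\|_2^2/(2R)\big\}. \label{haar}
\end{align}

\noindent
\# \underline{One outcome with two descriptions:}
Group the singular value decomposition into consecutive blocks of size $R$, as
$\alpha\cdot X=\sum_{j\ge0}U_jS_jV_j'$, padding the last block with zeros. Let
$O_1,O_2,\dots$ be independent copies of $O$, and define
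\[
 Y=\Big(\sum_{j\ge1}U_jS_j^{1/2}O_j\Big)\Big(\sum_{j\ge1}V_jS_j^{1/2}O_j\Big)' .
\]
This matrix has rank at most $R$. Conditional on the $O_j$, it follows model
\eqref{model} with $\beta_0=0$ and zero errors. Multiplying out, we also have
\[
 Y=\alpha\cdot X-U_0S_0V_0'+E,\qquad
 E:=\sum_{i,j\ge1,\;i\ne j}U_jS_j^{1/2}O_jO_i'S_i^{1/2}V_i' .
\]
This is model \eqref{model} with $\beta_0=\alpha$ and the non-random
$\Gamma_0=-U_0S_0V_0'$.

We check Assumption~\ref{ass:SG} for this $E$. With $H_{ji}=U_j'HV_i$,
\[
 \langle H,E\rangle=\sum_j\langle D_j,O_j\rangle,\qquad
 D_j:=S_j^{1/2}\sum_{1\le i<j}(H_{ji}+H_{ij}')S_i^{1/2}O_i .
\]
The matrix $D_j$ depends only on $O_1,\dots,O_{j-1}$. Put $a=\sigma R/4$. By
assumption $\|S_j\|_\infty\le a/\sqrt{jR}$ for $j\ge1$, so
$\|S_j\|_\infty\sum_{1\le i<j}\|S_i\|_\infty\le2a^2/R$. The Cauchy--Schwarz
inequality gives the non-random bound
\[
 \|D_j\|_2^2\le\frac{2a^2}R\sum_{1\le i<j}\|H_{ji}+H_{ij}'\|_2^2 .
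\]
These bounds sum to at most $4a^2\|H\|_2^2/R$. Applying \eqref{haar}
conditionally, starting from the last block, we obtain
\[
 \E\exp\langle H,E\rangle\le\exp\big(6a^2\|H\|_2^2/R^2\big)
 \le\exp\big(\sigma^2\|H\|_2^2/2\big).
\]

By the triangle inequality, one of the events
$\{|\widehat\beta-\alpha|\ge|\alpha|/2\}$ and $\{|\widehat\beta|\ge|\alpha|/2\}$
has probability at least $1/2$. In the first case we use the description with
$\beta_0=\alpha$. In the second case the event has conditional probability at least
$1/2$ for some realization of the $O_j$, and we use that realization with
$\beta_0=0$.
\end{proof}

\end{document}
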